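# On the condition number of closed loops driven by subgradient selectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback computed from a selector of a subdifferential is discontinuous, so rounding, sampling or a different selector may change the closed-loop trajectory. This paper bounds that effect on a finite time horizon. The vector field is assumed to be a Lipschitz function of the state and of subgradients of finitely many Lipschitz convex functions, monotone in each subgradient. We prove that almost every initial state $x$ has a finite condition number $K(x)$: all errors of size $\delta$ move the trajectory by at most $K(x)\delta$. Moreover, the integral of $\log K$ over a ball has a bound that does not depend on the convex functions. No such bound holds for any positive power of $K$. The result applies, away from the origin, to control-affine systems under damping feedback, saturated or not, built from a semiconcave control Lyapunov function. It also gives an algorithm that extracts the closed-loop flow with an explicit modulus of convergence in measure.

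**Keywords:** selector, differential inclusion, discontinuous feedback, numerical uncertainty

## 1 Introduction

In control, a selector is usually extracted in order to be inserted into a differential equation. Osinenko and Streif [1] gave conditions under which a measurable selector can be computed outside a set of small measure; see also [2]. Such an approximation says nothing by itself about the closed loop, since a trajectory is a null set and may lie where the approximation is wrong. The computational study of [1] is an instance of the following

**Application 1.** Consider $\dot x=f(x)+G(x)u$, where $u$ belongs to a non-empty closed convex set $\mathbb U$. Let $V$ be a semiconcave control Lyapunov function (CLF) with generalized gradient $\partial V$. For a gain $\alpha(x)>0$ and a selector $\zeta(x)\in\partial V(x)$, apply $u=\kappa(x,\zeta(x))$, where
$$\kappa(x,\zeta)=\operatorname{proj}_{\mathbb U}\big(-\alpha(x)G(x)^{\top}\zeta\big).\tag{1}$$

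For a three-wheel robot, two selectors were observed in [1] to react differently to numerical uncertainty. A general analysis was left open there. Classical robustness results require the measurement error to be small relative to the sampling step [3]. Robust stabilization of all initial states without this restriction requires a smooth CLF [4], which the robot does not have. We therefore ask how sensitive the closed loop is at *most* initial states. Some structure is needed even for this.

**Example 1.** Let $\dot x_1\in x_2\,\partial|x_1|$ and $\dot x_2=1$. Every solution starting in the open set $\{x_2<0,\ |x_1|<x_2^2/2\}$ reaches the origin and can leave it to either side. Here the dependence on the subgradient is Lipschitz but not monotone. The same behavior occurs for $\dot x_1=u$, $\dot x_2=1$ under the relay law $u=-\operatorname{sign}\partial_1V$ with $V=-x_1^2x_2/2$. This law has the right monotonicity but is not Lipschitz.

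We consider inclusions
$$\dot x\in\operatorname{co}\,b\big(t,x,\partial W_1(t,x),\dots,\partial W_k(t,x)\big),\tag{2}$$
where the $W_i$ are convex and Lipschitz in $x$, and $b$ is bounded, Lipschitz, and monotone in each subgradient. After localization, this class contains the closed loops (1) and the optimal feedback fields of $C^{1,1}$ Hamiltonians that are convex in the momentum. It also contains Hamiltonian systems whose energy is a difference of convex functions.

The central result, Theorem 1, says that errors of size $\delta$ move the trajectory from $x$ by at most $K(x)\delta$ on $[0,T]$, where
$$\int_E\log K(x)\,dx\le CR^nTe^{cT}.\tag{3}$$
Here the solutions from $E$ stay in a ball of radius $R\ge1$, the horizon is $T\ge1$, and $C,c$ depend only on $n$, $k$ and the bounds on the data. The errors may be adversarial, and the measurement error need not be small relative to the sampling step.

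The closest earlier results are the following.

* Uniqueness from almost every initial state is known for monotone and expansive one-sided Lipschitz fields [5, 6, 7]. Underactuated closed loops are in general not of this type. Lions and Seeger [7, Section 1.2] note that optimal feedback fields with semiconcave value functions also fall outside that theory.
* For fields of bounded variation (BV), there are uniqueness theorems for regular Lagrangian flows [8, 9]. They do not control all trajectories. Almost everywhere uniqueness of trajectories holds for divergence-free $W^{1,p}$ fields with $p>n$ [10], but can fail for $p<n$ [11].
* Crippa and De Lellis [12] proved a logarithmic Lipschitz estimate between trajectories of the regular flow of a $W^{1,p}$ field, $p>1$. The BV endpoint is the subject of Bressan's mixing problem [13]; see [14] for a positive result on shear flows and [15] for superexponential mixing.

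The fields (2) are in general only BV, and their divergence may be a singular measure. For them, (3) is an estimate of Crippa–De Lellis type that holds against all perturbed trajectories.

The proof borrows from [16, 8] the use of thin cylinders aligned with the singular direction of the field. In [8], that direction comes from Alberti's rank-one theorem [17], which gives no rate. We obtain it quantitatively in Section 3, using the divergence structure that underlies Hessian measures [18]. Section 4 contains the main theorem and an algorithm, and Section 5 gives applications. The proofs use classical logic, but no constant in Theorem 1 comes from a compactness argument.

## 2 Preliminaries

The closed ball is denoted $B(x,r)$, and $|E|$ is the Lebesgue outer measure of $E$. Subdifferentials and Laplacians are taken in the state variable. The Laplacian of a convex function is a non-negative measure.

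**Assumption 1.** Let $T,L\ge1$. The functions $W_1,\dots,W_k:[0,T]\times\mathbb R^n\to\mathbb R$ and $b:[0,T]\times\mathbb R^n\times B(0,4)^k\to\mathbb R^n$ are Borel, and for every $t$:

1. each $W_i(t,\cdot)$ is convex and $1$-Lipschitz;
2. $|b|\le L$ and $|b(t,x,p)-b(t,y,q)|\le L\big(|x-y|+\sum_i|p^i-q^i|\big)$;
3. $\big(b(t,x,p)-b(t,x,q)\big)\cdot(p^i-q^i)\ge0$ whenever $p$ and $q$ differ only in the $i$-th entry.

Let $c\ge0$ satisfy $\operatorname{div}_x b(t,\cdot,p)\ge-c$ for all fixed $t,p$. One may always take $c=nL$. In Sections 2–4, constants $C,C_0,C_1,\dots$ depend only on $n,k,L$.

**Definition 1 ($\delta$-solution).** For $\delta\ge0$, let
$$F_\delta(t,y)=\operatorname{co}\big\{b(t,y,p):p^i\in\partial W_i(t,B(y,\delta))\big\}+B(0,\delta).$$
A $\delta$-solution is an absolutely continuous curve with $\dot Y_t\in F_\delta(t,Y_t)$ almost everywhere. A solution is a $0$-solution.

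Put $o(t,x,r)=\sum_i\operatorname{diam}\partial W_i(t,B(x,r))$.

**Definition 2 (Condition number).** $K(x)$ is the least $K\in[1,\infty]$ such that
$$\max_{t\le T}|Y_t-X_t|\le K\delta,\qquad\int_0^To(t,X_t,\delta)\,dt\le K\delta\tag{4}$$
for all $\delta>0$, all solutions $X$ with $X_0=x$, and all $\delta$-solutions $Y$ with $|Y_0-x|\le\delta$.

If $K(x)<\infty$, then the solution from $x$ is unique, and the sets $\partial W_i(t,X_t)$ are singletons for almost every $t$. This solution then satisfies the differential equation given by any selector.

**Lemma 1.** A solution on $[0,T]$ passes through every $(t,x)$. Uniform limits of $\delta$-solutions are $\delta$-solutions. If $E$ is compact and $E'$ is the set reached at time $t$ by the solutions that lie in $E$ at time $s\le t$, then
$$|E'|\ge e^{-c(t-s)}|E|.\tag{5}$$

*Proof.* The map $F_\delta(t,\cdot)$ is bounded and upper semicontinuous, with compact convex values. The statement on limits follows from Mazur's lemma.

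Mollify $b$ in $(x,p)$ and each $W_i$ in $x$. Put $v^\varepsilon=b^\varepsilon(t,x,\nabla W_1^\varepsilon,\dots,\nabla W_k^\varepsilon)$. Then
$$\operatorname{div}v^\varepsilon=\operatorname{div}_xb^\varepsilon+\sum_i\operatorname{tr}\big(D_{p^i}b^\varepsilon\,D^2W_i^\varepsilon\big)\ge-c,$$
because $D^2W_i^\varepsilon$ and the symmetric part of $D_{p^i}b^\varepsilon$ are positive semidefinite. So the flows of $v^\varepsilon$ satisfy (5).

If $y^\varepsilon\to y$, all limit points of $\nabla W_i^\varepsilon(t,y^\varepsilon)$ lie in $\partial W_i(t,y)$. Hence uniform limits of trajectories of $v^\varepsilon$ are solutions, and the Arzelà–Ascoli theorem gives existence. It also shows that every open neighborhood of $E'$ contains the image of $E$ under the flow of $v^\varepsilon$ for small $\varepsilon$. This proves (5). $\square$

For fixed $\delta$, the largest values of the left-hand sides in (4) are upper semicontinuous in $x$. They are non-decreasing in $\delta$, so $K$ is Borel.

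Given a unit vector $e$, write $\xi=\xi_1e+\xi_\perp$ with $\xi_\perp\perp e$, and put $\Delta^e=\Delta-\partial_e^2$. For $0<\theta\le1$, define a norm and its balls, which are thin cylinders:
$$\|\xi\|=\max\{|\xi_1|,\theta|\xi_\perp|\},\qquad Q_h=\{\xi:\|\xi\|\le h\}.$$
Thus $\|\xi\|\le|\xi|\le2\|\xi\|/\theta$. The next two lemmas are proved in the appendix.

**Lemma 2.** Let $U:\mathbb R^n\to\mathbb R$ be convex. Then:

1. $\operatorname{diam}\partial U(B(x,r))\le Cr^{1-n}\Delta U(B(x,2r))$;
2. $\partial_e^2U(B(x,r))\le Cr^{n-1}\operatorname{diam}\big(e\cdot\partial U(B(x,2r))\big)$;
3. for all $p,q\in\partial U(x+Q_h)$,
$$\theta|p_1-q_1|+\theta^{-1}|p_\perp-q_\perp|\le Ch\,\frac{(\theta\Delta U+\theta^{-3}\Delta^eU)(x+Q_{2h})}{|Q_h|}.$$

**Lemma 3.** Let $B(z_j,2\Lambda s_j)$ be finitely many disjoint balls inside a ball of radius $2$, and let the $U_j$ be convex functions. Suppose that the map equal to $\nabla U_j$ on a full-measure subset of the $j$-th ball is monotone and bounded by $m$. Suppose also that $\partial U_j(B(z_j,s_j))$ has diameter at most $\Lambda w_j/13$, but does not lie within distance $w_j$ of any line. Then
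$$\sum_jw_j^2s_j^{n-2}\le Cm^2.$$

We also use the Vitali covering lemma. A family of balls of one norm, with bounded radii, has a countable disjoint subfamily whose fivefold enlargements cover the whole family.

## 3 Calm solutions and directed coverings

Fix a unit ball $\Omega$ and a time window of length $\tau$, written as $[0,\tau]$. Set
$$\gamma=\frac1{24(n+3)},\quad\beta=\tau^\gamma,\quad\theta=\beta^3,\quad\omega=\theta^4,\quad a=\omega^{n+3}=\tau^{1/2}.\tag{6}$$
Throughout, $\tau\le\tau_0$, where $\tau_0=\tau_0(n,k,L)\le1/2$ is sufficiently small. Let $W=\sum_iW_i$, $\mu_t=\Delta W(t,\cdot)$ and $\mu_t^e=\Delta^eW(t,\cdot)$.

**Definition 3 (Calm solution).** A solution $X$ is calm at radius $r$ if
$$\int_0^\tau\mu_t(B(X_t,r))\,dt\le ar^n.$$

Lemma 2(2) gives $\mu_t(B(x,r))\le Cr^{n-1}$. So every solution is calm at all radii $r\ge Ca$.

**Lemma 4.** If $X$ is calm at radius $r$, then
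$$\int_0^\tau o(t,X_t,r/2)\,dt\le C_0ar.$$
If, in addition, $\delta\le r/8$ and a $\delta$-solution $Y$ is within $r/4$ of $X$ at some time, then $Y-X$ changes by at most $C_0ar$ between any two times of the window.

*Proof.* The first claim follows from Lemma 2(1). While $|Y_t-X_t|\le3r/8$, we have
$$|\dot Y_t-\dot X_t|\le Lr+L\,o(t,X_t,r/2)+\delta.$$
Since $\tau\le a$, the integral of the right-hand side is at most $C_0ar$ after enlarging $C_0$. As $C_0a<1/8$, the distance $3r/8$ is never reached. $\square$

The next proposition covers the initial points of the non-calm solutions by balls. Along the tubes issuing from these balls, most of the Hessian mass points in one direction per tube.

**Proposition 1 (Directed covering).** There is a countable set $\mathcal Z\subset\Omega$ and, for each $z\in\mathcal Z$, a solution $X^z$ from $z$, a radius $r_z\le Ca$ and a unit vector $e_z$, such that:

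1. $X^z$ is calm at all radii $r\ge2r_z$;
2. every solution starting in $\Omega\setminus\bigcup_zB(z,20r_z)$ is calm at all radii;
3. $\sum_zr_z^n\le Ca$;
4. the masses $m_z=\int_0^\tau\mu_t^{e_z}(B(X_t^z,30r_z))\,dt$ satisfy $\sum_zm_z\le C\omega\tau$.

*Proof.* **The balls.** Consider every $z\in\Omega$ from which some solution $X^z$ fails to be calm at some radius. Choose such a radius $r_z$ larger than half of their supremum. This gives property 1. By the Vitali lemma, choose $\mathcal Z$ so that the balls $B(z,4r_z)$ are disjoint and property 2 holds.

The tubes $\{(t,x):|x-X_t^z|\le r_z\}$, $z\in\mathcal Z$, are disjoint. Indeed, suppose that the tubes of $z$ and $\tilde z$ meet and $r_{\tilde z}\le r_z$. Lemma 4 at radius $8r_z$ gives $|z-\tilde z|\le3r_z$, so $z=\tilde z$. All tubes lie over the doubled ball $2\Omega$, and therefore
$$a\sum_zr_z^n\le\int_0^\tau\mu_t(2\Omega)\,dt\le C\tau.$$
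This is property 3.

**The directions.** Define convex functions
$$\overline W_z(x)=\int_0^\tau W(t,X_t^z+x-z)\,dt.$$
The Hessian mass of $\overline W_z$ in $B(z,r)$ equals that of $W$ in the tube of radius $r$ around $X^z$. Put $s_z=60r_z$. By calmness and Lemma 2(1), the set $P_z=\partial\overline W_z(B(z,s_z))$ has diameter at most $C_1as_z$.

Call $z$ *flat* if $P_z$ lies within distance $\omega as_z$ of a line, and let $e_z$ be the direction of that line. Lemma 2(2), applied to an orthonormal basis of $e_z^\perp$, then gives $m_z\le C\omega ar_z^n$. For other $z$, choose $e_z$ arbitrarily; calmness gives $m_z\le Car_z^n$. Since $a^2=\tau$, property 4 will follow from
$$\sum_{z\text{ not flat}}r_z^n\le C\omega a.\tag{7}$$

**Most balls are flat.** Let $\Lambda=52C_1/\omega$, and take any finite set of non-flat points. Select from it a subset $\mathcal Z'$ whose balls $B(z,4\Lambda s_z)$ are disjoint and whose enlarged balls cover the others. These balls lie in $2\Omega$, since $\Lambda s_z\le Ca/\omega$.

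We show that the gradients of the different $\overline W_z$ nearly fit into one monotone map. Let $z\ne\tilde z$ belong to $\mathcal Z'$, and put $d=|z-\tilde z|$. Take $x\in B(z,2\Lambda s_z)$ and $\tilde x\in B(\tilde z,2\Lambda s_{\tilde z})$, so that $|x-\tilde x|\ge d/2$. Set
$$x_t=X_t^z+x-z,\qquad\tilde x_t=X_t^{\tilde z}+\tilde x-\tilde z.$$
Apply Lemma 4 to $X^z$ at radius $4d$. Both $x_t$ and $\tilde x_t$ lie in $B(X_t^z,2d)$, and $x_t-\tilde x_t$ differs from $x-\tilde x$ by at most $4C_0ad$.

After a null set is removed from each ball, $\nabla\overline W_z(x)=\int_0^\tau\nabla W(t,x_t)\,dt$. Monotonicity of $\nabla W(t,\cdot)$ now yields
$$\big(\nabla\overline W_z(x)-\nabla\overline W_{\tilde z}(\tilde x)\big)\cdot(x-\tilde x)\ge-4C_0ad\int_0^\tau o(t,X_t^z,2d)\,dt\ge-C_2a^2|x-\tilde x|^2.$$

Let $x_\Omega$ be the center of $\Omega$, and put $U_z=\overline W_z+C_2a^2|x-x_\Omega|^2/2$. The gradients $\nabla U_z$ on their respective balls form a monotone map bounded by $C(\tau+a^2)\le C\tau$.

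Up to a translation, the quadratic term moves each point of $P_z$ by at most $C_2a^2s_z\le\omega as_z/2$. So Lemma 3 applies with $w_z=\omega as_z/2$, and gives
$$\sum_{z\in\mathcal Z'}r_z^n\le\frac{C\tau^2}{\omega^2a^2}=\frac{Ca^2}{\omega^2}.$$
The balls $B(z,4r_z)$ are disjoint. The sum over the original finite set is therefore at most $C\Lambda^na^2\omega^{-2}\le C\omega a$, by (6). This proves (7). $\square$

## 4 Robustness theorem with an explicit modulus

**Theorem 1.** Let Assumption 1 hold. Let $E\subset\mathbb R^n$ be measurable, and suppose that all solutions from $E$ stay in a ball of radius $R\ge1$ during $[0,T]$. Then
$$\int_E\log K(x)\,dx\le CR^nTe^{cT},\qquad C=C(n,k,L).$$
In particular, $K$ is finite almost everywhere in $\mathbb R^n$.

We first treat one window, in the notation of Section 3. For a fixed direction $e$, put $\sigma_t=\theta\mu_t+\theta^{-3}\mu_t^e$. Call a solution $X$ *light at scale $h$* if
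$$\int_0^\tau\sigma_t(X_t+Q_{4h})\,dt\le\frac{\beta^2|Q_h|}{2C_3},$$
and *heavy* otherwise. The constant $C_3$ is fixed in the next proof. Near a light solution, trajectories may separate along $e$, but they can hardly approach each other.

**Lemma 5.** Let $X$ be light at scale $h$, and let $\delta\le\beta h/4$. If $\delta$-solutions $Y,Z$ stay in $X_t+Q_h$ for $t\in[s,s']$, then $D=Y-Z$ satisfies
$$\theta|D_\perp(s')-D_\perp(s)|\le\beta h,\qquad D_1(s)\le\max\{D_1(s'),\beta h\}+\beta h.\tag{8}$$
Consequently, for every solution $Z$ and $\beta\le\rho\le1/2$,
$$\|Z_s-X_s\|\le\rho h\quad\Longrightarrow\quad\|Z_t-X_t\|\le(\rho+\beta)h\quad\text{for all }t\le s.\tag{9}$$

*Proof.* Fix $t$ and $y,z\in X_t+Q_h$. Put $g=\sigma_t(X_t+Q_{4h})/|Q_h|$ and $\lambda=C_3(g/\beta+1/\theta)$. We claim that, for a suitable $C_3$, all $v\in F_\delta(t,y)$ and $w\in F_\delta(t,z)$ satisfy
$$\theta|v-w|\le\lambda h,\qquad\text{and}\qquad v_1-w_1\ge-\lambda h\ \text{ if }\ y_1-z_1\ge\beta h.\tag{10}$$

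These inequalities pass to convex combinations. So we may assume that $v$ and $w$ are within $\delta$ of $b(t,y,p)$ and $b(t,z,q)$. Here $p^i\in\partial W_i(t,y^i)$ and $q^i\in\partial W_i(t,z^i)$, with $|y^i-y|\le\delta$ and $|z^i-z|\le\delta$. Lemma 2(3) at scale $2h$ gives
$$\theta|p_1^i-q_1^i|\le Chg,\qquad|p_\perp^i-q_\perp^i|\le C\theta hg.$$
Together with $|y-z|\le4h/\theta$, this proves the first inequality in (10).

Suppose that $y_1-z_1\ge\beta h$. Then $y_1^i-z_1^i\ge\beta h/2$, and monotonicity of $\partial W_i$ gives
$$(y_1^i-z_1^i)(p_1^i-q_1^i)\ge-\frac{4h}\theta\cdot C\theta hg.$$
Hence $p_1^i-q_1^i\ge-Chg/\beta$. Define $\hat q^i=q^i+\max\{p_1^i-q_1^i,0\}\,e$, so that $|p^i-\hat q^i|\le Chg/\beta$. Applying Assumption 1(3) to one entry at a time gives $b_1(t,z,\hat q)\ge b_1(t,z,q)$. The Lipschitz bound on $b$ now proves the second inequality in (10).

Lightness gives $\int_0^\tau\lambda\,dt\le\beta/2+C_3\tau/\theta\le\beta$. Integration yields the first part of (8). For the second part, suppose that $D_1(s)>\beta h$. Integrate from $s$ to the first time at which $D_1=\beta h$, or to $s'$ if there is no such time.

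Finally, apply (8) to $\pm(Z-X)$, going backward from $s$. Since $\rho+\beta<1$, the boundary of the cylinder is never reached. This gives (9). $\square$

**Proposition 2 (One window).** There is an open set $N$ with $|N|\le C\tau^{1+\gamma}$ and the following property. For every solution $X$ starting in $\Omega\setminus N$, every $\delta>0$, and every $\delta$-solution $Y$ with $|Y_0-X_0|\le\delta$,
$$\max_{t\le\tau}|Y_t-X_t|\le\delta/\tau,\qquad\int_0^\tau o(t,X_t,\delta)\,dt\le\delta/\tau.\tag{11}$$

*Proof.* It suffices to bound the outer measure of the exceptional initial points by $C\beta\tau$. If $X$ is calm at all radii, Lemma 4 with $r=8\delta$ gives (11).

It remains to treat the balls $\mathcal D=B(z,20r)$ of Proposition 1, where $r=r_z$. Use the direction $e=e_z$, and put $h_0=\theta r$. By Lemma 4 at radius $120r$,
$$X-X^z\text{ changes by at most }Car\le\beta h_0/2\quad\text{for each solution }X\text{ from }B(z,30r).\tag{12}$$

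**Step 1: large errors.** Let $X_0\in\mathcal D$ and $\delta>\beta h_0/4$. Apply Lemma 4 to $X^z$ at radius $100(r+\delta)$. Since $a/(\beta\theta)$ is small, we obtain
$$|Y_t-X_t|\le\delta+Ca(r+\delta)\le2\delta,\qquad\int_0^\tau o(t,X_t,\delta)\,dt\le Ca(r+\delta)\le\delta.$$
So only $\delta\le\beta h_0/4$ needs further attention.

**Step 2: heavy points.** Call $x\in\mathcal D$ heavy if some solution $X^{(x)}$ from $x$ is heavy at some scale in $(0,h_0]$. Choose such a scale $h_x$ larger than half of their supremum for this solution. Take a Vitali subfamily of the cylinders $x+Q_{16h_x}$.

The tubes $\{(t,y):y\in X_t^{(x)}+Q_{4h_x}\}$ of the selected points are disjoint. Indeed, suppose that those of $x$ and $\tilde x$ meet, with $h_{\tilde x}\le h_x$. At some time the two solutions are then within $8h_x$ in the norm $\|\cdot\|$. If $16h_x\le h_0$, use (9) at the light scale $16h_x$. Otherwise, use (12). In either case $\|x-\tilde x\|\le16h_x$, so $x=\tilde x$.

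Each of these tubes has $\sigma$-mass at least $\beta^2|Q_{h_x}|/(2C_3)$, and all of them lie within distance $30r$ of $X^z$. The heavy points of $\mathcal D$ therefore have outer measure at most
$$C\beta^{-2}\big(\theta ar^n+\theta^{-3}m_z\big).\tag{13}$$
At a non-heavy point, the second inequality in (11) follows from Lemma 2(3) at scale $h=\delta$. Indeed, the integral is at most $C\beta^2\delta/\theta$.

**Step 3: separation creates volume.** Call a non-heavy point $x\in\mathcal D$ unstable if there are $X$ from $x$, $\delta\le\beta h_0/4$, and $Y$ as in the statement, such that $\|Y-X\|$ reaches $h/2$, where $h=4\delta/\beta$. At the remaining non-heavy points,
$$|Y_t-X_t|\le h/\theta=4\delta/(\beta\theta)\le\delta/\tau.$$

Let $x$ be unstable, and let $s$ be the first time at which $\|Y_s-X_s\|=h/2$. By (8), $\theta|(Y_s-X_s)_\perp|\le2\beta h$. Hence $(Y_s-X_s)_1=\pm h/2$. By symmetry, take the plus sign. Define
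$$\mathcal R_x=X_\tau+\{\xi\in Q_{h/4}:\xi_1\ge0\},\qquad\mathcal S_x=x+\{\xi:|\xi_1|<3\beta h,\ \theta|\xi_\perp|<h\}.$$

*Every solution $Z$ that ends in $\mathcal R_x$ starts in $\mathcal S_x$.* To see this, note first that $Z$ stays in $X_t+Q_{h/2}$ by (9). Since $(X_\tau-Z_\tau)_1\le0$, inequality (8) gives $(X_0-Z_0)_1\le2\beta h$. Since $(Z_s-Y_s)_1\le0$, the same inequality on $[0,s]$ gives $(Z_0-Y_0)_1\le2\beta h$. As $|Y_0-X_0|\le\beta h/4$, the claim follows.

**Step 4: little volume is created.** Take a Vitali subfamily of the open sets $\mathcal S_x$, and consider finitely many of its members $\mathcal S_j$. Every point is the endpoint of a solution, so the corresponding sets $\mathcal R_j$ are disjoint.

By (12), the sets $\mathcal R_j$ and all endpoints of solutions from $B(z,30r)$ lie in $B(X_\tau^z,30r+Car)$. Solutions from the compact set $B(z,30r)\setminus\bigcup_j\mathcal S_j$ end outside every $\mathcal R_j$. Thus (5) gives
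$$e^{-nL\tau}\Big(|B(z,30r)|-\sum_j|\mathcal S_j|\Big)\le(1+Ca)|B(z,30r)|-\sum_j|\mathcal R_j|.$$
It follows that $\sum_j(|\mathcal R_j|-|\mathcal S_j|)\le Car^n$. On the other hand, $|\mathcal S_j|=6\cdot4^n\beta|\mathcal R_j|\le|\mathcal R_j|/2$. Hence the unstable points of $\mathcal D$ have outer measure at most $C\beta ar^n$.

Add this bound to (13) and sum over $z$. By Proposition 1 and (6), the total is at most
$$C\tau\big(\beta^{-2}\theta+\beta^{-2}\theta^{-3}\omega+\beta\big)=3C\beta\tau.\qquad\square$$

*Proof of Theorem 1.* Divide $[0,T]$ into $\lceil T/\tau_0\rceil$ equal windows, and bisect them repeatedly. Let $\tau_j$ be the length at generation $j\ge0$. For each window $I$, apply Proposition 2 to $CR^n$ unit balls that cover the given ball. Let $N_I$ be the union of the exceptional sets.

Let $A_I$ be the set of initial states all of whose solutions are in $N_I$ at the beginning of $I$. By Lemma 1, this set is open. Applying (5) to its compact subsets gives
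$$|A_I|\le e^{cT}|N_I|\le CR^ne^{cT}|I|^{1+\gamma}.$$
Generation $j$ has $T/\tau_j$ windows, so
$$\sum_I|A_I|\log\frac2{|I|}\le CR^nTe^{cT}\sum_j\tau_j^\gamma\log\frac2{\tau_j}\le CR^nTe^{cT}.\tag{14}$$
In particular, almost every $x\in E$ belongs to only finitely many $A_I$.

Fix such an $x$. Starting from generation zero, bisect a window $I$ whenever $x\in A_I$. This produces a finite partition $I_1,\dots,I_J$ of $[0,T]$, with $x\notin A_{I_l}$ for every $l$.

Proceed through these windows in order. If the solution from $x$ is unique up to the beginning of $I_l$, its position there is outside $N_{I_l}$. Proposition 2 extends uniqueness across $I_l$ and multiplies the error bound by at most $1/|I_l|$. Here we use that a $\delta$-solution is a $\delta'$-solution for every $\delta'\ge\delta$. The integrals in (11) add up, and $\sum_l|I_l|^{-1}\le\prod_l|I_l|^{-1}$. Therefore $K(x)\le\prod_l|I_l|^{-1}$.

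Each $I_l$ either belongs to generation zero or is half of a window $I$ with $x\in A_I$. Hence
$$\log K(x)\le CT+2\sum_I\mathbf 1_{A_I}(x)\log\frac2{|I|}.$$
Integrate over $E$ and use (14). The last assertion of the theorem follows because speeds are bounded by $L$. $\square$

For time-independent data, the theorem yields an algorithm. Let $A=CR^nTe^{cT}$ be the bound of Theorem 1.

**Algorithm 1 (Extraction of the flow).** The input is $x\in E$, an accuracy $\varepsilon>0$ and an exceptional measure $\eta>0$.

1. Set $\delta=\varepsilon e^{-A/\eta}/(L+1)^2$ and $x_0=x$.
2. While $j\delta<T$, compute
$$y^i=\arg\min_y\Big(W_i(y)+\frac{|y-x_j|^2}{2\delta}\Big),\qquad p^i=\frac{x_j-y^i}{\delta},\qquad x_{j+1}=x_j+\delta\,b(x_j,p).$$
3. Return the polygon through the points $(j\delta,x_j)$.

**Corollary 1.** Under the assumptions of Theorem 1, with time-independent data, the output of Algorithm 1 depends continuously on $x$. Outside a subset of $E$ of measure at most $\eta$, it is within $\varepsilon$ of the unique solution on $[0,T]$.

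*Proof.* Proximal maps are continuous. Also, $p^i\in\partial W_i(y^i)$ and $|y^i-x_j|\le\delta$, so the polygon is an $(L+1)^2\delta$-solution. By Markov's inequality, $K\le e^{A/\eta}$ outside a subset of $E$ of measure at most $\eta$. $\square$

The logarithm in Theorem 1 cannot be replaced by a power. This follows from the familiar hyperbolicity of alternating sawtooth shears; see, e.g., [19].

**Example 2.** Let $n=k=2$, $T=1$ and $b=3\mathsf J(p^1-p^2)$, where $\mathsf J$ is rotation by a right angle. For an integer $M\ge1$, take a continuous piecewise linear function $u$ supported on $[0,1/M]$, with slopes $\pm M$ there and $|u|\le1/(12M)$. Write $u=u_1-u_2$ with non-decreasing $u_i$ taking values in $[0,1]$. Let $W_i$ be a primitive of $u_i$, evaluated alternately at $x_1$ and at $x_2$ on consecutive time intervals of length $1/M$. Assumption 1 holds with $L=24$.

The shear trajectories from $[1/(4M),3/(4M)]^2$ stay in $[0,1/M]^2$. Almost everywhere on the smaller square, the derivative of the flow is a product of $M$ alternating shears of slopes $\pm3$. Starting from the vector $(1,0)$, each shear at least doubles the largest component. Thus $K\ge2^M$ on a set of measure $1/(4M^2)$. No uniform bound holds for $\int K^s$ with $s>0$, or for $\int(\log K)^q$ with $q>2$.

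## 5 Applications

We first return to Application 1. Let $f,G$ be locally Lipschitz, and let $\alpha$ be locally Lipschitz off the origin. Let $V$ be continuous, proper and positive definite. Off the origin, assume that $V$ is locally semiconcave, that is, locally a sum of a concave and a quadratic function. Assume the decay condition
$$\nabla V(x)\cdot\big(f(x)+G(x)\kappa(x,\nabla V(x))\big)\le-w(x)\tag{15}$$
at all points $x\ne0$ where $V$ is differentiable. Here $w$ is continuous and positive off the origin.

A *$\delta$-implementation* is a trajectory of
$$\dot y=f(y)+G(y)\kappa(\hat x_j,\zeta_j)+d(t),\qquad t_j\le t<t_{j+1}.$$
The sampling steps, the measurement errors $|\hat x_j-y(t_j)|$ and the disturbance $|d|$ are at most $\delta$. The vector $\zeta_j$ is within $\delta$ of $\partial V(B(\hat x_j,\delta))$. The sampling steps have no lower bound.

**Theorem 2.** Under these assumptions, fix $0<v<\bar v$ and let $E=\{v\le V\le\bar v\}$. There are $T,A,\delta_0>0$ and a function $K:E\to[1,\infty]$ with $\int_E\log K\le A$, such that the following holds whenever $K(x)<\infty$.

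1. The inclusion $\dot X\in\operatorname{co}\{f(X)+G(X)\kappa(X,\zeta):\zeta\in\partial V(X)\}$ has exactly one solution from $x$, up to a time $t_*\le T$ at which $V(X_{t_*})=v/2$. It satisfies the closed-loop equation for every selector. Its control agrees almost everywhere with a function of total variation at most $AK(x)$.
2. If $K(x)\delta\le\delta_0$, every $\delta$-implementation from $x$ stays within $AK(x)\delta$ of $X$ on $[0,t_*]$, and is in $\{V<v\}$ at time $t_*$.

In particular, for $\delta<\delta_0$, the states in $E$ from which some $\delta$-implementation fails to reach $\{V<v\}$ by time $T$ have outer measure at most $A/\log(\delta_0/\delta)$.

*Proof.* Let $S=\{v/4\le V\le2\bar v\}$. Choose a smooth cutoff $\chi\ge0$, compactly supported off the origin and equal to one near $S$. For large $M$, the function $\Psi=M|x|^2/2-\chi V$ is convex. Let $P$ be its Lipschitz constant on an open ball containing the support of $\chi$. Define
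$$W_1(x)=\inf_y\big(\Psi(y)/P+|x-y|\big),\qquad b(x,p)=\chi(x)\big(f(x)+G(x)\kappa(x,Mx-Pp)\big).$$
Projection onto a convex set is Lipschitz and monotone, so Assumption 1 holds. Near $S$ we have $\partial V(x)=Mx-P\partial W_1(x)$, and (2) is the closed-loop inclusion. Apply Theorem 1 with $T=\max\{1,\bar v/\min_Sw\}$.

Let $K(x)<\infty$. While $X$ is in $S$, the function $V$ is differentiable at $X_t$ for almost every $t$. By (15), $X$ reaches the level $v/2$ by time $T$, and remains in $\{v/2\le V\le\bar v\}$ until then. The second inequality in (4) gives
$$\int_0^{T-h}|\nabla W_1(X_{t+h})-\nabla W_1(X_t)|\,dt\le K(x)Lh\qquad(0<h<T).$$
So $\nabla W_1(X_t)$ has essential variation at most $LK(x)$. Since $\kappa$ is locally Lipschitz, claim 1 follows.

While an implementation is in $S$, it is a $C'\delta$-solution, with $C'$ determined by the data near $S$. It can be continued to $[0,T]$ as such, so it stays within $C'K(x)\delta$ of $X$. For small $\delta_0$, it cannot leave $S$ before $t_*$, and $V(y(t_*))<v$. This proves claim 2. The last assertion is Markov's inequality. $\square$

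The constants depend only on $v,\bar v$ and on bounds for the data near $S$. The theorem concerns reaching the target. It makes no claim about staying there under persistent noise.

**Remark 1.** If $\mathbb U$ is compact, every globally asymptotically controllable system of this form admits such $V$ and $\alpha$. By Rifford's theorem [20], there is a CLF, locally semiconcave off the origin, with $\min_{u\in\mathbb U}\nabla V\cdot(f+Gu)\le-2w$ at its points of differentiability. The control (1) minimizes $\zeta\cdot Gu+|u|^2/(2\alpha)$ over $\mathbb U$. So (15) holds once $\alpha\ge\max_{\mathbb U}|u|^2/(2w)$.

**Remark 2.** The robot controller of [1] has the form (1) with $f=0$, $\mathbb U=\mathbb R^2$ and $\alpha=1$. For a CLF satisfying the assumptions above, any two $\delta$-implementations agree up to $O(\delta)$ on $[0,t_*]$, from almost every initial state. This holds however their subgradients are selected. Their common limit has a control of finite variation.

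Next, consider the transport of a distribution of initial states.

**Corollary 2.** Under Assumption 1, let $\mathsf v(t,x)$ be any Borel selector of $F_0(t,x)$, and let $\rho_0$ be an absolutely continuous probability measure. Then $\partial_t\rho+\operatorname{div}(\mathsf v\rho)=0$ has exactly one narrowly continuous, probability-valued solution starting at $\rho_0$. It does not depend on the selector.

*Proof.* For almost every $x$, the unique solution of (2) is an integral curve of $\mathsf v$. Transporting $\rho_0$ along these curves gives a solution. By the superposition principle [21, Theorem 8.2.1], every narrowly continuous probability-valued solution for a bounded Borel field consists of the time marginals of a measure on integral curves. This gives uniqueness. $\square$

The localization in Theorem 2 applies also to fields $-\nabla_pH(t,x,\nabla V(t,x))$. Here $H$ is convex in $p$, $\nabla_pH$ is locally Lipschitz in $(x,p)$, and $V$ is locally Lipschitz and semiconcave in $x$, all uniformly in time. These are the feedback fields singled out in [7, Section 1.2]. The broader question asked there, about arbitrary BV fields with divergence bounded below, is not addressed here.

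Finally, let $n$ be even, let $H=W_1-W_2$ be supported in $B(0,1)$, and take $b=\mathsf J(p^1-p^2)$ with the symplectic matrix $\mathsf J$. Then $c=0$. Almost every solution from $B(0,1)$ is unique, hence a limit of mollified Hamiltonian trajectories, and so stays in that ball. Theorem 1 gives
$$\int_{B(0,1)}\log K\,dx\le C(n)\,T.$$
Thus the bound of Crippa–De Lellis type, linear in time, holds for these discontinuous incompressible flows.

## 6 Conclusion

For Lipschitz feedback laws that are monotone in subgradients of convex functions, the closed loop has an integrable logarithmic condition number on finite horizons. From almost every initial state, the choice of selector does not affect the trajectory, and implementation errors affect it only to first order. The bound is uniform over the convex functions, which gives an explicit modulus for extracting the flow. The best integrability exponent of $\log K$ remains open. By Theorem 1 and Example 2, it lies between $1$ and $2$.

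## Appendix

*Proof of Lemma 2.* Let $Q$ be the unit ball or the unit cylinder. The Poincaré inequality, applied twice, gives an affine function $\ell$ with $\|U-\ell\|_{L^1(2Q)}\le C\Delta U(2Q)$. The Lipschitz constant of a convex function on $\frac32Q$ is bounded by a constant times its $L^1(2Q)$ norm [22, Section 6.3]. Hence
$$\operatorname{diam}\partial U(Q)\le C\Delta U(2Q).$$
Scaling proves claim 1. For claim 2, integrate $\partial_e^2U$ by parts against a cutoff, after subtracting a constant from $\partial_eU$.

Now let $Z$ be a cylinder of half-length $l$ along $e$ and radius $r$. Let $2Z$ be its concentric double. Scaling the two groups of variables separately gives, for $p,q\in\partial U(Z)$,
$$l|p_1-q_1|+r|p_\perp-q_\perp|\le C\,\frac{l^2\partial_e^2U(2Z)+r^2\Delta^eU(2Z)}{|Z|}.\tag{16}$$
The choice $Z=x+Q_h$ proves the bound on $\theta|p_1-q_1|$ in claim 3.

For the transversal part, cut $x+Q_h$ into $\lceil1/\theta\rceil$ equal closed slices $Z_j$. They have $l\in[\theta h/2,\theta h]$ and $r=h/\theta$. By (16), the transversal components of the subgradients on $Z_j$ differ by at most
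$$C\theta h\,\frac{(\theta\Delta U+\theta^{-3}\Delta^eU)(2Z_j)}{|Q_h|}.$$
Consecutive slices meet. The sets $2Z_j$ lie in $x+Q_{2h}$ and overlap at most three times. Summing over $j$ completes the proof. $\square$

*Proof of Lemma 3.* For $n=1$, no ball satisfies the hypothesis, so let $n\ge2$. By the Debrunner–Flor theorem [23], a monotone map with values in a compact convex set extends to a monotone map on $\mathbb R^n$ with values in that set. Such an extension is continuous almost everywhere. Extend the given map with values in $B(0,m)$ and mollify it. The result $M$ is smooth and monotone, and $|M|\le m$.

Let $S_2(DM)$ be the sum of the principal $2\times2$ minors of $DM$. It does not depend on the orthonormal basis. Each of these minors is non-negative, since the symmetric part of $DM$ is positive semidefinite. Moreover,
$$2S_2(DM)=2\operatorname{div}(M\operatorname{div}M)-\sum_{i,l}\partial_i\partial_l(M_iM_l).$$
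The function $\operatorname{div}M$ is non-negative, and its integral over a ball of radius $3$ is at most $Cm$. Testing the identity against a cutoff therefore gives
$$\int S_2(DM)\,dx\le Cm^2\tag{17}$$
over the given ball of radius $2$. It remains to bound from below the contribution of each small ball. We drop the index $j$.

Choose $p_0,p_1$ realizing the diameter of $\partial U(B(z,s))$. Choose $p_2$ in that set at distance more than $w$ from the line through them. All heights of this triangle exceed $w$, so its inradius exceeds $w/3$. In particular, $\Lambda>13$.

Let $\Pi$ be the linear plane parallel to the triangle. Let $\bar p$ be any point of the triangle within $w/6$ of its incenter. Then
$$\max_l\,(p_l-\bar p)\cdot\xi\ge w|\xi|/6\qquad(\xi\in\Pi).$$
Take $y_l\in B(z,s)$ with $p_l\in\partial U(y_l)$. For $y\in B(z,s)$ and $q\in\partial U(y)$, two subgradient inequalities give
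$$U(y+\xi)-U(y)-\bar p\cdot\xi\ge\max_l\big[(p_l-\bar p)\cdot\xi+(p_l-q)\cdot(y-y_l)\big]\ge\frac{w|\xi|}6-\frac{2\Lambda ws}{13}.$$
For $\xi\in\Pi$ with $|\xi|=\Lambda s$, the right-hand side is a positive constant. So the left-hand side stays positive when $U$ is replaced by a sufficiently close mollification $U^\varepsilon$.

It follows that $\xi\mapsto U^\varepsilon(y+\xi)-\bar p\cdot\xi$ has an interior minimum on the disc $\{\xi\in\Pi:|\xi|\le\Lambda s\}$. As $\bar p$ varies, the gradient of $U^\varepsilon$ along $\Pi$ therefore covers a disc of radius $w/6$. By the area formula, the corresponding Hessian minor has integral at least $\pi w^2/36$ over this slice.

Integrate over $y\in(z+\Pi^\perp)\cap B(z,s)$. The resulting region lies in $B(z,(\Lambda+1)s)$, where $M=\nabla U^\varepsilon$ for small $\varepsilon$. The ball $B(z,2\Lambda s)$ thus contributes at least $w^2s^{n-2}/C$ to (17). Summing over the finitely many disjoint balls proves the lemma. $\square$
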